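\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\serr}{p_{\text{s-err}}}
\newcommand\norm[1]{\lVert#1\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}

\title{Quantifying the Data Needed for Strong-Adversarial Robustness\\ in Nearly Gaussian Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strong-adversarial perturbation has norm at most $\varepsilon$ and a small component along the signal direction. Shi and Ding showed that Gaussian mixture data can be classified robustly against such perturbations at constant signal-to-noise ratio (SNR). For general data they proposed the gradient of the likelihood ratio as the signal direction. We quantify how far their result extends under this definition, for smooth, strongly log-concave classes close to a Gaussian mixture in $\R^d$. Allow the Hessians of the log-densities to deviate from the Gaussian ones by a small multiple of $(\mathrm{SNR}/\varepsilon)^2$. The Bayes classifier then remains robust, and $O(d)$ samples still give an accurate classifier. However, learning a robust classifier takes $\varepsilon^{\Theta(d/\varepsilon^2)}$ samples whenever $\mathrm{SNR}\ll\varepsilon\ll\sqrt d$. For $\varepsilon=\eta\sqrt d$ with a small constant $\eta$ this is $d^{\Theta(1/\eta^2)}$, already for data within total variation distance $O(d^{-1/2})$ of a known Gaussian mixture. With fewer samples, every learning algorithm is about as bad as guessing. Prior knowledge can replace the samples only if it contains a comparable number of bits.
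\end{abstract}

\section{Introduction}

Accurate classifiers can often be misled by small changes to their inputs \citep{Szegedy}. Part of this vulnerability is built into the usual definition of an adversarial example, which lets the attacker erase the feature that distinguishes the classes. \citet{ShiDing} therefore introduced \emph{strong-adversarial examples}. The perturbation has norm at most $\varepsilon$, and its component along the signal direction is at most $\delta$. For two standard Gaussian classes whose means are $2m$ apart, they found that a linear classifier needs a signal-to-noise ratio (SNR) $m$ of order $\varepsilon$ to be robust in the usual sense. In contrast, the Bayes classifier has strong-adversarial-error rate $\Phi(\delta-m)$, however large $\varepsilon$ is.

Shi and Ding suggested carrying this over to general data, with the signal direction at $x$ given by the gradient of the likelihood ratio at $x$. They argued that robust systems should then be attainable when training incorporates human knowledge of the problem. The proposal has an unusual feature: the allowed perturbations depend on the unknown distribution, through a derivative of its density. Two distributions that are hard to tell apart may allow quite different attacks. How much data, or how much knowledge, does the learner need?

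In this paper we answer this question for nearly Gaussian data. We add to each Gaussian log-density a function with a small gradient and with Hessian at most $\kappa$ in operator norm. When $\kappa\varepsilon^2$ is a small fraction of $m^2$, the Bayes classifier keeps essentially the error rate found by Shi and Ding. The cost of learning is governed by the single number
\begin{equation}\label{eq:k}
k=\frac{d\,\kappa^2\varepsilon^2}{m^4}.
\end{equation}
For bounded $k$, polynomially many samples suffice. For larger $k$, and for every SNR from $1$ up to a small multiple of $\varepsilon$, we prove that
\[
(d/k)^{\Theta(k)}
\]
samples are necessary and sufficient. The lower bound holds for arbitrary classifiers, for $\delta=0$, and for the total of samples and bits of prior knowledge.

Robust learning is known to need more data than ordinary learning. In Gaussian mixture models the known gaps are polynomial \citep{Schmidt,Bhagoji,Dan}. The known exponential gaps let the attacker move to the true class boundary \citep{Diochnos}, or use discrete data labeled by a random Boolean function \citep{Prach}. To our knowledge, ours is the first superpolynomial gap for signal-preserving attacks on log-concave classes. Its proof combines a geometric argument about strong-adversarial examples with a random packing of the kind used for score estimation by \citet{Baliga}.

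Section~\ref{sec:theory} gives the definitions and derives both bounds. Section~\ref{sec:cases} examines what they say about the perturbation amount, the SNR and the role of human knowledge. Section~\ref{sec:disc} compares them with earlier work. The Appendix contains the remaining proofs and treats $\ell_p$ perturbations.

\section{Sample Size Analysis of General Classifiers on Nearly Gaussian Data}\label{sec:theory}

We first define the model and check that robust classifiers exist in it. We then construct many problems, no two of which share a robust classifier, and use them to find the sample size.

\subsection{Definition of the Model and of Strong-Adversarial Learning}

We write $\norm{\cdot}$ for the $\ell_2$ norm, $\varphi$ for the standard Gaussian density on $\R^d$, and $\Phi$ for the $N(0,1)$ distribution function. The noise level is $\sigma=1$.

\begin{defi}\label{def:model}
Let $\mathcal P(\nu,\rho,\kappa)$ be the set of probability densities $p(x)=\varphi(x-\nu)e^{h(x)}$ with $h\in C^1(\R^d)$ and
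\[
\norm{\nabla h(x)}\le\rho,\qquad \norm{\nabla h(x)-\nabla h(x')}\le\kappa\norm{x-x'}\qquad\text{for all }x,x'.
\]
A problem $P\in\mathcal G(m,\rho,\kappa)$ is a pair of densities $p_\pm\in\mathcal P(\mu_\pm,\rho,\kappa)$ whose centers satisfy $\norm{\mu_+-\mu_-}=2m$. A sample from $P$ consists of a uniform label $Y\in\{+,-\}$ and a point $X\sim p_Y$.
\end{defi}

The case $\rho=0$ is the model of \citet{ShiDing}. For $\kappa<1$ both classes are strongly log-concave. Put $\mu=(\mu_+-\mu_-)/2$ and $\bar\mu=(\mu_++\mu_-)/2$. The log-likelihood ratio is
\begin{equation}\label{eq:llr}
\ell(x)=\log\frac{p_+(x)}{p_-(x)}=2\mu\cdot(x-\bar\mu)+h_+(x)-h_-(x),
\end{equation}
and the Bayes classifier is $\sgn\ell$. The next definition is the extension proposed in Section~4 of \citet{ShiDing}.

\begin{defi}\label{def:strong}
A perturbation $v$ is \emph{allowed at $x$} if $\norm v\le\varepsilon$ and $|v\cdot\nabla\ell(x)|\le\delta\norm{\nabla\ell(x)}$. The \emph{strong-adversarial-error rate} of a classifier $\mathsf C:\R^d\to\{+,-\}$ is\footnote{Classifiers are Borel and learners are jointly Borel. The event in question is then analytic, so its probability is defined.}
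\[
\serr(\mathsf C;P)=\Pr[\,\mathsf C(X+v)\ne Y\text{ for some $v$ allowed at }X\,].
\]
\end{defi}

\begin{defi}
An \emph{$(n,B)$-learner} is a possibly randomized rule that outputs a classifier after receiving $n$ independent samples and $B$ bits of advice. The advice may depend arbitrarily on $P$, on the samples and on the learner's random seed. The learner knows $m,\rho,\kappa,\varepsilon,\delta$, and its computation is unrestricted.
\end{defi}

Fix a tolerance $\alpha\in(0,0.05]$ and put $a=(\alpha/30)^2$. The letter $C$ denotes constants depending only on $\alpha$. Throughout we assume $\kappa>0$ and
\begin{equation}\label{eq:A}
m\ge1,\qquad 0\le\delta\le m/2,\qquad 0\le\varepsilon\le\sqrt d,\qquad \rho\le am,\qquad \kappa\varepsilon^2\le am^2 .
\end{equation}

For $p\in\mathcal P(\nu,\rho,\kappa)$, the Gaussian log-Sobolev inequality, Talagrand's transport inequality and Pinsker's inequality (Appendix~\ref{app:tools}) give
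\begin{equation}\label{eq:close}
\mathrm{KL}\big(p\,\|\,N(\nu,I)\big)\le\rho^2/2,\qquad W_2\big(p,N(\nu,I)\big)\le\rho,\qquad \mathrm{TV}\big(p,N(\nu,I)\big)\le\rho/2 .
\end{equation}
Here $W_2$ is the quadratic Wasserstein distance and TV is the total variation distance.

\subsection{Existence of Strong-Adversarial-Robust Classifiers}

A fitted model gives a robust classifier if it is smooth and gets $\nabla\ell$ right to within a small multiple of $m^2/\varepsilon$. The proof is in Appendix~\ref{app:plug}.

\begin{lem}\label{lem:plug}
Let $P\in\mathcal G(m,\rho,\kappa)$ have centers $\mu_\pm$. Let $\hat p_\pm\in\mathcal P(\mu_\pm,5am,\kappa)$ and $\hat\ell=\log(\hat p_+/\hat p_-)$. If
\[
\varepsilon\,\E\norm{\nabla\hat\ell(X)-\nabla\ell(X)}\le16am^2
\]
both for $X\sim p_+$ and for $X\sim p_-$, then $\serr(\sgn\hat\ell;P)\le\Phi(\delta-m)+\alpha/2$.
\end{lem}

The lemma applies to $\hat p_\pm=p_\pm$. It also applies to a Gaussian fit. By \eqref{eq:close}, a point $X\sim p_\pm$ satisfies $\norm{\E X-\mu_\pm}\le am$ and $\E\norm{X-\mu_\pm}^2\le2d+2a^2m^2$. By Chebyshev's inequality, the mean $\hat\mu_\pm$ of $n_1$ such points satisfies
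\begin{equation}\label{eq:mean}
\Pr[\norm{\hat\mu_\pm-\mu_\pm}>2am]\le\frac{4d}{a^2n_1}.
\end{equation}
So with $Cd$ samples, both class means are within $2am$ of their centers with probability at least $1-\alpha/2$. On this event $\hat p_\pm=N(\hat\mu_\pm,I)$ lies in $\mathcal P(\mu_\pm,2am,\kappa)$, and $\norm{\nabla\hat\ell-\nabla\ell}\le6am$ everywhere. The hypothesis of the lemma then holds whenever $\varepsilon\le m$, and in particular for $\varepsilon=\delta=0$. This proves the following.

\begin{thm}\label{thm:exist}
Assume \eqref{eq:A} and let $P\in\mathcal G(m,\rho,\kappa)$. The Bayes classifier has $\serr\le\Phi(\delta-m)+\alpha/2$. The linear nearest-mean classifier trained on $Cd$ samples has expected misclassification rate at most $\Phi(-m)+\alpha$. If $m\ge\varepsilon$, it also has $\E\,\serr\le\Phi(\delta-m)+\alpha$.
\end{thm}

\subsection{The Conflicting Problems}\label{sec:conflict}

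We need many smooth functions whose gradients differ at most points. They are constructed in Appendix~\ref{app:pack}.

\begin{lem}\label{lem:pack}
For every $\beta\in(0,1/2)$ there is $A(\beta)$ with the following property. Let $L\ge2$, let $D\ge A(\beta)L^2$ be an integer, and let $Z\sim N(0,I_D)$. There are $R_1,\dots,R_J\in C^1(\R^D)$ with
\[
\log J\ge L^{D/(4L^2)}
\]
such that each $R_j$ is $22$-Lipschitz, each $\nabla R_j$ is $20$-Lipschitz, and for all $i\ne j$,
\begin{equation}\label{eq:sep}
\Pr\Big[\norm{(\nabla R_i)(Z/L)-(\nabla R_j)(Z/L)}_1\ge\sqrt D/3\Big]\ge1-\beta .
\end{equation}
\end{lem}

In addition to \eqref{eq:A}, assume now that
\begin{equation}\label{eq:B}
\rho\ge2000\,m^2/\varepsilon,\qquad k\ge k_0,
\end{equation}
where $k$ is defined in \eqref{eq:k} and $k_0$ is a large constant depending only on $\alpha$. These conditions imply
\begin{equation}\label{eq:conseq}
m\le a\varepsilon/2000,\qquad \kappa m\le m^2/\varepsilon,\qquad k/d\le a^2/\varepsilon^2 .
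\end{equation}
Set
\[
D=\lfloor d/2\rfloor\ge d/3,\qquad \tau=80m^2/\varepsilon,\qquad L=20\tau/\kappa=1600\sqrt{d/k}.
\]
Since $D/L^2\ge k/(3\cdot1600^2)$, Lemma~\ref{lem:pack} applies with $\beta=\alpha/2$ once $k_0$ is large. It gives
\begin{equation}\label{eq:J}
\log J\ge(d/k)^{2ck},\qquad c=\frac1{48\cdot1600^2}.
\end{equation}

Split $\R^d$ into the first $d-D$ coordinates and the last $D$ coordinates. We regard vectors in either block as vectors in $\R^d$, and write $z$ for the second block of $x$. Let $\mu$ be the vector of length $m$ in the first block whose $d-D$ entries are equal and positive. Define the problem $P_j$ by
\[
p^j_-(x)=\varphi(x+\mu),\qquad p^j_+(x)=\varphi(x-\mu)e^{h_j(z)},\qquad h_j(z)=\tau LR_j(z/L)-b_j,
\]
where $b_j$ normalizes the density. We have $\norm{\nabla h_j}\le22\tau\le\rho$, and $\nabla h_j$ is Lipschitz with constant $20\tau/L=\kappa$. Thus $P_j\in\mathcal G(m,\rho,\kappa)$. Its log-likelihood ratio is $\ell_j(x)=2\mu\cdot x+h_j(z)$.

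With $\delta=0$, the points reachable from $x$ form a disk of radius $\varepsilon$ orthogonal to the signal direction. Take a `$+$' point of $P_i$ and a `$-$' point of $P_j$ at distance about $2m$. Their disks are tilted against each other by a large multiple of $m/\varepsilon$. We show that the disks meet, so that no classifier can label both correctly.

\begin{lem}\label{lem:conflict}
For every classifier $\mathsf C$ and all $i\ne j$,
\[
\serr(\mathsf C;P_i)+\serr(\mathsf C;P_j)\ge1-\alpha .
\]
\end{lem}

\begin{proof}
Apply \eqref{eq:close} in $\R^D$. There is a pair $(Z,e)$ such that $Z\sim N(0,I_D)$, the sum $Z+e$ has the law of the second block under $p^i_+$, and $\E\norm e^2\le\rho^2$. Let $T$ be an independent standard Gaussian vector in the first block. Then
\[
X=\mu+T+Z+e\sim p^i_+,\qquad X'=-\mu+T+Z\sim p^j_- .
\]
By Markov's inequality and \eqref{eq:sep}, with probability at least $1-a^2-\alpha/2\ge1-\alpha$ we have
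\begin{equation}\label{eq:event}
\norm e\le m\qquad\text{and}\qquad\norm{\nabla h_i(Z)-\nabla h_j(Z)}_1\ge\tau\sqrt D/3 .
\end{equation}
Suppose \eqref{eq:event} holds. Put $w=\nabla h_i(Z+e)$ and $w'=\nabla h_j(Z)$, so that $\nabla\ell_i(X)=2\mu+w$ and $\nabla\ell_j(X')=2\mu+w'$. Both $w$ and $w'$ have norm at most $m$. By \eqref{eq:conseq}, $\kappa m\le\tau/80$, and hence
\[
\norm{w-w'}_1\ge\sqrt D\,(\tau/3-\kappa m)\ge\tau\sqrt D/4 .
\]
Taking signs coordinatewise, define
\[
\lambda=\frac{4m^2+e\cdot w'}{\norm{w-w'}_1},\qquad u=\lambda\sgn(w-w'),\qquad v=u-\frac{u\cdot w}{2m^2}\,\mu,\qquad v'=v+2\mu+e .
\]
Then $X+v=X'+v'$. Since $u,w,w',e$ are orthogonal to $\mu$,
\[
v\cdot(2\mu+w)=0,\qquad v'\cdot(2\mu+w')=-u\cdot(w-w')+4m^2+e\cdot w'=0 .
\]
Moreover $0<\lambda\le20m^2/(\tau\sqrt D)=\varepsilon/(4\sqrt D)$. Therefore $\norm u\le\varepsilon/4$ and $\norm{v-u}\le\varepsilon/8$, and both $v$ and $v'$ have norm at most $3\varepsilon/8+3m\le\varepsilon$.

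So $v$ is allowed at $X$ in $P_i$, and $v'$ is allowed at $X'$ in $P_j$. Whichever label $\mathsf C$ gives their common endpoint, one of the two attacks succeeds. The error rate on the `$+$' class of $P_i$ and the error rate on the `$-$' class of $P_j$ therefore sum to at least $1-\alpha$. Exchange $i$ and $j$ and average the two inequalities.
\end{proof}

\subsection{Necessary and Sufficient Sample Sizes}

\paragraph{Necessary Sample Size}
Choose $j$ uniformly from $\{1,\dots,J\}$ and run an $(n,B)$-learner on $P_j$. By Lemma~\ref{lem:conflict}, its output $\hat{\mathsf C}$ has error rate below $(1-\alpha)/2$ on at most one of the $J$ problems. A successful output therefore identifies $j$.

By \eqref{eq:close}, a sample from any $P_j$ has divergence at most $\rho^2/4\le d$ from a sample of the Gaussian problem with centers $\pm\mu$. So the mutual information between $j$ and the samples is at most $nd$. The seed is independent of both, and the advice adds at most $B\log2$. Fano's inequality gives
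\begin{equation}\label{eq:fano}
\Pr\Big[\serr(\hat{\mathsf C};P_j)<\frac{1-\alpha}2\Big]\le\frac{nd+B+1}{\log J}.
\end{equation}
By \eqref{eq:conseq} we have $\log(d/k)\ge1$, so $\log d\le(1+\log k)\log(d/k)$. Equivalently,
\begin{equation}\label{eq:super}
(d/k)^k\ge d^{\,k/(1+\log k)} .
\end{equation}
If $n+B\le(d/k)^{ck}$, then by \eqref{eq:J} the right side of \eqref{eq:fano} is at most $2d(d/k)^{-ck}$. By \eqref{eq:super} this is at most $\alpha$ when $k_0$ is large. The expected error rate, averaged over $j$, is then at least $(1-\alpha)^2/2\ge1/2-\alpha$. We have proved the main result.

\begin{thm}\label{thm:lower}
There are an absolute constant $c>0$ and a constant $k_0=k_0(\alpha)$ such that the following holds under \eqref{eq:A} and \eqref{eq:B}. For every $(n,B)$-learner with
\[
n+B\le(d/k)^{ck},
\]
some $P\in\mathcal G(m,\rho,\kappa)$ has $\E\,\serr(\hat{\mathsf C};P)\ge1/2-\alpha$. This remains true if the learner is given both centers and the whole density $p_-$ for free.
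\end{thm}

A constant classifier has error rate $1/2$, so the level $1/2$ cannot be raised.

\paragraph{Sufficient Sample Size}
For the converse we estimate each class by a density that is itself nearly Gaussian. Smoothness of the estimate is what lets Lemma~\ref{lem:plug} pass from typical points to attacked points. The next lemma is proved in Appendix~\ref{app:est}.

\begin{lem}\label{lem:est}
Suppose $m\le\varepsilon$ and put $s=am^2/\varepsilon$. There is an estimator which receives $Cd^6(d/k)^{k/a^2}$ independent points from any $p\in\mathcal P(\nu,am,\kappa)$, with $\nu$ unknown, and with probability at least $1-\alpha/8$ returns $\hat p\in\mathcal P(\nu,5am,\kappa)$ such that
\[
\E_{X\sim p}\norm{\nabla\log\hat p(X)-\nabla\log p(X)}\le5s .
\]
\end{lem}

Apply this estimator to both classes. After increasing $C$, with probability at least $1-\alpha/2$ both classes receive enough points and both estimates succeed. The function $\norm{\nabla\log\hat p_+-\nabla\log p_+}$ is $2\kappa$-Lipschitz, and $W_2(p_+,p_-)\le3m$ by \eqref{eq:close}. Since $\kappa m\le s$, its mean under $p_-$ is at most $5s+6\kappa m\le11s$. The same holds with the classes exchanged. Thus $\E\norm{\nabla\hat\ell-\nabla\ell}\le16s$ under either class, and Lemma~\ref{lem:plug} yields the matching bound.

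\begin{thm}\label{thm:upper}
Assume \eqref{eq:A} and $m\le\varepsilon$. There is an $(n,0)$-learner with
\[
n\le Cd^6(d/k)^{k/a^2}
\]
such that $\E\,\serr(\hat{\mathsf C};P)\le\Phi(\delta-m)+\alpha$ for every $P\in\mathcal G(m,\rho,\kappa)$.
\end{thm}

Let $n^*$ be the least $n$ for which an $(n,0)$-learner achieves this error rate on all of $\mathcal G(m,\rho,\kappa)$. Note that $\Phi(\delta-m)+\alpha<0.36<1/2-\alpha$. Under \eqref{eq:A} and \eqref{eq:B}, the factor $Cd^6$ is absorbed by \eqref{eq:super}, and the two theorems give
\begin{equation}\label{eq:main}
\log n^*=\Theta\big(k\log(d/k)\big),
\end{equation}
with constants depending only on $\alpha$.

\section{Case Studies and Analysis of the Sample Size}\label{sec:cases}

\subsection{Dependence on the Perturbation Amount and the SNR}

We first take the largest curvature permitted by \eqref{eq:A}. Then $k=a^2d/\varepsilon^2$, and $\varepsilon^2\le d/k\le\varepsilon^4$ once $\varepsilon\ge1/a$. Formula \eqref{eq:main} becomes the following.

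\begin{cor}\label{cor:eps}
Let $\kappa=am^2/\varepsilon^2$ and $\rho=2000m^2/\varepsilon$. If $2000m/a\le\varepsilon\le a\sqrt{d/k_0}$, then
\[
n^*=\varepsilon^{\Theta(d/\varepsilon^2)} .
\]
\end{cor}

Fix the SNR, and let $\varepsilon=\eta\sqrt d$ for a small constant $\eta$, the scaling studied by Shi and Ding. Each class is then within total variation distance $O(d^{-1/2})$ of a Gaussian. At every point of $\R^d$, the signal direction is within angle $O(d^{-1/2})$ of $\mu$. Nevertheless $n^*=d^{\Theta(1/\eta^2)}$ for large $d$, so no single polynomial serves all $\eta$. For $\varepsilon=d^{\gamma}$ with $0<\gamma<1/2$ we get $n^*=\exp(\Theta(d^{1-2\gamma}\log d))$, and for a large constant $\varepsilon$ we get $n^*=\exp(\Theta(d))$.

The cost in Corollary~\ref{cor:eps} grows as $\varepsilon$ decreases because the class changes with $\varepsilon$: a weaker attacker leaves the Bayes classifier robust on more strongly curved problems. For a fixed class, $k$ increases with $\varepsilon$.

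Next we fix a curvature at which robust classifiers exist for every $m\ge1$, and ask which SNR makes them learnable.

\begin{cor}\label{cor:snr}
Let $1\le\varepsilon\le\sqrt d$, $\kappa=a/\varepsilon^2$ and $\rho=am$, and put
\[
m^*=\min\big(\varepsilon,\ d^{1/4}\varepsilon^{-1/2}\big).
\]
If $m\ge m^*$, then $n^*\le Cd^7$. If $d\to\infty$ and $1\le m=o(m^*)$, then $n^*$ grows faster than every polynomial in $d$.
\end{cor}

\begin{proof}
Here $k=a^2d/(\varepsilon^2m^4)$. If $m\ge\varepsilon$, use Theorem~\ref{thm:exist}. If $m^*\le m<\varepsilon$, then $k\le a^2$, and Theorem~\ref{thm:upper} applies with $(d/k)^{k/a^2}\le d/a^2$. If $m=o(m^*)$, then $k\to\infty$ and $m/\varepsilon\to0$. So \eqref{eq:B} eventually holds, and the claim follows from Theorem~\ref{thm:lower} and \eqref{eq:super}.
\end{proof}

For $\varepsilon\le d^{1/6}$ we have $m^*=\varepsilon$, which is the order of SNR required by the classical definition of adversarial examples. In this range the strong-adversarial definition lowers the SNR needed for existence to a constant. It leaves the order of SNR needed for learning from polynomially many samples unchanged.

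\subsection{Defending with Human Knowledge}

Shi and Ding obtained a robust classifier by using the knowledge that $\mu$ is sparse. In our problems $\mu$ is known exactly. It may also be taken to be $(m,0,\dots,0)$, because its equal entries are used only in Appendix~\ref{app:lp}. What the learner lacks is the slight variation of the signal direction from point to point.

Theorem~\ref{thm:lower} shows that this information has no short description. The advice may consist of expert labels at points chosen by the learner, finite-precision values of the true signal direction, adversarial examples for intermediate models, or a pretrained network. In the worst case, the samples and advice bits together must still number more than $(d/k)^{ck}$.

There is also a consequence for model size. Fix an architecture whose parameters occupy $B\le(d/k)^{ck}$ bits. It represents at most $2^B<J$ classifiers. By Lemma~\ref{lem:conflict}, on some $P_j$ every one of them has $\serr\ge(1-\alpha)/2$, so unlimited training data would not help. On the same problem the halfspace $\sgn(\mu\cdot x)$ has misclassification rate at most $\Phi(-m)+\alpha/2$, by Lemma~\ref{lem:plug} with $\varepsilon=\delta=0$.

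\section{Discussions and Conclusions}\label{sec:disc}

The existence result of \citet{ShiDing} is stable under small smooth changes of the Gaussian model. Learnability from polynomially many samples is much less stable. At constant SNR, Theorem~\ref{thm:exist} gives existence up to curvature of order $1/\varepsilon^2$, while polynomial learnability ends at curvature of order $1/(\varepsilon\sqrt d)$. Formula \eqref{eq:main} gives the cost between these two scales.

\citet{Schmidt} proved a gap of about $\sqrt d$ between robust and ordinary sample sizes in a Gaussian model. \citet{Bhagoji} and \citet{Dan} sharpened that analysis. Moving points of both classes to a common location, as in Lemma~\ref{lem:conflict}, is the coupling method of \citet{Bhagoji}. Here the two points must come from different problems, since each problem alone has a robust classifier. \citet{Vilucchio} computed exact asymptotic errors of linear classifiers under attacks that preserve the true score. Appendix~\ref{app:lp} shows that our lower bound, which covers all classifiers, holds for such attacks too.

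Exponential lower bounds are known in other settings. \citet{Diochnos} obtained one for halfspaces on Gaussian inputs. Their attacker pushes points into a thin error region along the true boundary, a movement that the strong-adversarial definition is meant to exclude. \citet{Prach} obtained one under the classical definition by hiding a random Boolean function behind a feature of tiny magnitude. \citet{Li} proved exponential lower bounds on the size of robust networks for suitably chosen linearly separable sets. In our problems the attack is orthogonal to the signal, both classes are strongly log-concave, and no direction has small variance.

The closest work in technique concerns estimation. \citet{BK} found the metric entropy of Lipschitz functions under the Gaussian measure. \citet{Baliga} proved that estimating the score $\nabla\log p$ of a smooth strongly log-concave density to squared error $d/r$ takes $\binom{d+r}{r}^{\Theta(1)}$ samples. That lower bound takes a Gaussian random field, separates independent copies by concentration, and extends each copy from its typical points by a convex envelope \citep{Azagra}. The proof of Lemma~\ref{lem:pack} uses the same scheme, arranged to give a uniform gradient bound and pointwise $\ell_1$ separation. Lemma~\ref{lem:est} is likewise a score estimation bound of the type found there. Hardness of score estimation alone does not bound the error of a classifier, which outputs only labels. Lemmas~\ref{lem:plug} and~\ref{lem:conflict} supply this link in both directions, at accuracy $m^2/\varepsilon$.

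Some questions remain. We determine $\log n^*$ only up to a constant factor, and our constants are too crude for numerical predictions. The learner in Theorem~\ref{thm:upper} searches a very large net, and we do not know whether time polynomial in its sample size is enough. We also do not treat $\ell_p$ perturbations with $p<2$.

\section{Appendix}

\subsection{Standard Gaussian Inequalities}\label{app:tools}

We use the following facts \citep{BLM,Vershynin}. Let $G$ be a standard Gaussian vector.

\begin{itemize}
\item[(G1)] If $p=\varphi e^h$ is a density, then $\mathrm{KL}(p\|\varphi)\le\frac12\E_p\norm{\nabla h}^2$, $W_2(p,\varphi)^2\le2\,\mathrm{KL}(p\|\varphi)$ and $\mathrm{TV}(p,\varphi)^2\le\frac12\mathrm{KL}(p\|\varphi)$.
\item[(G2)] If $f$ is $b$-Lipschitz, then $\operatorname{Var}f(G)\le b^2$ and $\E e^{t(f(G)-\E f(G))}\le e^{t^2b^2/2}$. Hence $\Pr[f(G)>\E f(G)+t]\le e^{-t^2/(2b^2)}$ for $t>0$. The tail bound applies to the supremum of a centered Gaussian process whose variances are at most $b^2$.
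\item[(G3)] (Sudakov--Fernique.) If centered Gaussian processes satisfy $\E(V_t-V_{t'})^2\le\E(V'_t-V'_{t'})^2$ for all $t,t'$, then $\E\sup V_t\le\E\sup V'_t$.
\item[(G4)] If $f$ is $b$-Lipschitz and $\Pi_K$ is the orthogonal projection in $L^2(\varphi)$ onto polynomials of degree at most $K$, then $\norm{f-\Pi_Kf}^2_{L^2(\varphi)}\le b^2/(K+1)$. See equation (3) of \citet{BK}.
\end{itemize}

By (G2) and Jensen's inequality, a $b$-Lipschitz function with $\E e^{f(G)}=1$ satisfies
\begin{equation}\label{eq:norm}
-b^2/2\le\E f(G)\le0,\qquad \E|f(G)|\le b^2/2+b,\qquad \E e^{2f(G)}\le e^{2b^2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:plug}}\label{app:plug}

By symmetry it is enough to treat the `$+$' class. By \eqref{eq:close} we can write $X=\mu_++G+e$ with $G\sim N(0,I)$ and $\E\norm e\le am$. Write $\hat p_\pm(x)=\varphi(x-\mu_\pm)e^{\hat h_\pm(x)}$. The field $\nabla\hat\ell$ is $2\kappa$-Lipschitz, and $\norm{\nabla\ell}\le2m+2am$. For every allowed $v$, Taylor's formula and \eqref{eq:llr} give
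\begin{align*}
\hat\ell(X+v)&\ge\hat\ell(X)-\delta\norm{\nabla\ell(X)}-\varepsilon\norm{\nabla\hat\ell(X)-\nabla\ell(X)}-\kappa\varepsilon^2\\
&\ge2m\big(m-\delta+G\cdot\mu/m\big)-W,
\end{align*}
where
\[
W=2m\norm e+|\hat h_+(X)|+|\hat h_-(X)|+\varepsilon\norm{\nabla\hat\ell(X)-\nabla\ell(X)}+2am^2 .
\]
Each $\hat h_\pm$ is $5am$-Lipschitz, and $W_2(p_+,N(\mu_\pm,I))\le3m$. So \eqref{eq:norm} gives
\[
\E|\hat h_\pm(X)|\le\tfrac12(5am)^2+5am+15am^2\le21am^2 .
\]
Thus $\E W\le62am^2$, and $\Pr[W>20\sqrt a\,m^2]\le5\sqrt a$. The error rate on this class is therefore at most
\[
\Phi(\delta-m+10\sqrt a\,m)+5\sqrt a .
\]
The argument of $\Phi$ is at most $-m/4$, and $m\Phi'(m/4)\le4\Phi'(1)<1$. By the mean value theorem the last display is at most $\Phi(\delta-m)+15\sqrt a=\Phi(\delta-m)+\alpha/2$. \qed

\subsection{Proof of Lemma~\ref{lem:pack}}\label{app:pack}

\paragraph{The random field.}
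Put
\[
q=\E\sin^2(Z_1/L)=\frac{1-e^{-2/L^2}}2\in\Big[\frac1{2L^2},\frac1{L^2}\Big],\qquad r=\frac{Dq}2\ge\frac D{4L^2}.
\]
Taking $A(\beta)$ large makes both $r$ and $D$ as large as we need. For $S\subseteq\{1,\dots,D\}$ let
\[
\psi_S(x)=\prod_{l\in S}\sin x_l\prod_{l\notin S}\cos x_l .
\]
These are the product features used by \citet{SS}. For a vector $g=(g_S)$ of independent $N(0,1)$ coefficients define
\[
F_g=D^{-1/2}\sum_{|S|\ge r}g_S\psi_S,\qquad F_g^*=D^{-1/2}\sum_Sg_S\psi_S .
\]
Let $\xi$ be uniform on $\{-1,1\}^D$. The covariance of $F^*_g$ is
\[
D^{-1}\prod_l\cos(x_l-x'_l)=D^{-1}\E_\xi\, e^{\mathrm i\xi\cdot(x-x')}.
\]
In particular $\nabla F_g^*(x)\sim N(0,I/D)$ at every $x$. The fields $F_g$ and $F_g^*-F_g$ are independent. So for any finite linear combination $\mathcal L$ of point values and derivatives,
\begin{equation}\label{eq:var}
\E(\mathcal LF_g)^2\le\E(\mathcal LF^*_g)^2=D^{-1}\E_\xi\big|\mathcal L(x\mapsto e^{\mathrm i\xi\cdot x})\big|^2 .
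\end{equation}

\paragraph{Most points are regular.}
Let $\omega(u)=\sqrt{1+\norm u^2}-1$. This function is $1$-Lipschitz, its Hessian lies between $0$ and $I$, and
\[
0.4\min(\norm u,\norm u^2)\le\omega(u)\le\norm u^2/2 .
\]
Write $T_y(x)=F_g(y)+\nabla F_g(y)\cdot(x-y)$, and define the set of regular points
\[
\Omega_g=\big\{y:\ \norm{\nabla F_g(y)}\le2\ \text{ and }\ |F_g(x)-T_y(x)|\le20\,\omega(x-y)\text{ for all }x\big\}.
\]
We claim that for each fixed $y$,
\begin{equation}\label{eq:regular}
\Pr\nolimits_g[y\notin\Omega_g]\le7e^{-D/6}.
\end{equation}
This follows from three estimates.

(i) By \eqref{eq:var}, the covariance of $\nabla F_g(y)$ is at most $I/D$. By (G2), $\norm{\nabla F_g(y)}\le2$ except with probability $e^{-D/2}$.

(ii) By \eqref{eq:var}, $\E F_g(x)^2\le1/D$ and $\E(F_g(x)-F_g(x'))^2\le\norm{x-x'}^2/D$. Comparing with the process $G\cdot(x-y)/\sqrt D$ by (G3), the supremum of $F_g$ over $\norm{x-y}\le t$ has mean at most $t$. By (G2), $|F_g|\le2t$ on this ball except with probability $2e^{-Dt^2/2}$. This bound therefore holds for all $t=1,2,4,\dots$ except with probability $4e^{-D/2}$.

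(iii) Let $V_{x,u}=u^\top\nabla^2F_g(x)u$ for $\norm{x-y}\le1$ and $\norm u\le1$. We have $\E(\xi\cdot u)^4\le3\norm u^4$ and $\E(\xi\cdot u)^6\le15\norm u^6$. So \eqref{eq:var} and H\"older's inequality give $\E V_{x,u}^2\le3/D$ and
\begin{align*}
\E(V_{x,u}-V_{x',u'})^2
&\le\frac2D\,\E\Big[\big(\xi\cdot(u-u')\big)^2\big(\xi\cdot(u+u')\big)^2+(\xi\cdot u')^4\big(\xi\cdot(x-x')\big)^2\Big]\\
&\le\frac{30}D\big(\norm{u-u'}^2+\norm{x-x'}^2\big).
\end{align*}
By (G3), $\E\sup V_{x,u}\le2\sqrt{30}<11$. By (G2), $\nabla^2F_g$ has operator norm at most $12$ on the unit ball around $y$, except with probability $2e^{-D/6}$.

Suppose all three estimates hold, and put $t=\norm{x-y}$. If $t\le1$, then $|F_g(x)-T_y(x)|\le6t^2$. If $t>1$, then $|F_g(x)-T_y(x)|\le4t+2+2t\le8t$. Both bounds are at most $20\,\omega(x-y)$, which proves \eqref{eq:regular}.

\paragraph{Extension from the regular points.}
Fix $g$ with $\Omega_g\ne\emptyset$. We use the convex envelope method of \citet{Azagra}, with $\omega$ in place of a quadratic so that the gradient stays bounded. Define
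\[
U(x)=\inf_{y\in\Omega_g}\big[T_y(x)+20\,\omega(x-y)\big],\qquad
R_g(x)=\inf_Q\E\big[U(x+Q)+10\norm Q^2\big],
\]
where $Q$ ranges over finitely valued random vectors of mean zero. By the definition of $\Omega_g$ we have $U\ge F_g$. Hence for $y\in\Omega_g$ and all $x$,
\[
T_y(x)-10\norm{x-y}^2\le U(x)\le T_y(x)+10\norm{x-y}^2 .
\]
The same two bounds hold for $R_g$. For the upper one take $Q=0$. For the lower one use $\E\norm{x+Q-y}^2=\norm{x-y}^2+\E\norm Q^2$. So $R_g$ is finite, and
\begin{equation}\label{eq:agree}
\nabla R_g=\nabla F_g\quad\text{on }\Omega_g .
\end{equation}

Each function $T_y+20\,\omega(\cdot-y)$ is $22$-Lipschitz and becomes concave after subtracting $10\norm x^2$. Both properties are preserved by translations, averages, added constants and finite-valued infima. They therefore hold for $U$ and for $R_g$. On the other hand, $R_g+10\norm x^2$ is the convex envelope of $U+10\norm x^2$, so it is convex. Every mollification of $R_g$ thus has Hessian between $-20I$ and $20I$. Passing to the limit, $R_g\in C^1$ and $\nabla R_g$ is $20$-Lipschitz.

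\paragraph{Separation.}
By parity, the variables $\psi_S(Z/L)$ are orthogonal in $L^2$, and
\[
\E\psi_S(Z/L)^2=q^{|S|}(1-q)^{D-|S|}.
\]
Also $\partial_l\psi_S=\pm\psi_{S\triangle\{l\}}$. Hence for every fixed coefficient vector $g$,
\begin{equation}\label{eq:op}
\E_Z\norm{(\nabla F_g)(Z/L)}^2=\frac1D\sum_l\sum_{|S|\ge r}g_S^2\,\E\psi_{S\triangle\{l\}}(Z/L)^2\le q^{r-1}\norm g^2\le L^{2-2r}\norm g^2 .
\end{equation}
The same computation for the omitted terms, followed by Chebyshev's inequality, gives
\begin{equation}\label{eq:low}
\E_g\E_Z\norm{(\nabla F^*_g-\nabla F_g)(Z/L)}^2\le\Pr[\mathrm{Bin}(D,q)<r+1]\le\frac{2r}{(r-1)^2}.
\end{equation}

Let $\zeta$ equal $1$ on $[0,1/4]$, equal $0$ on $[1/2,\infty)$, and be linear in between. It is $4$-Lipschitz. Put
\[
\Psi(g)=\E_Z\,\zeta\big(\norm{(\nabla F_g)(Z/L)}_1/\sqrt D\big).
\]
At each $x$, the quantity $\norm{\nabla F_g^*(x)}_1/\sqrt D$ is an average of $D$ independent copies of $|N(0,1)|$. By Chebyshev's inequality it is below $1/2$ with probability at most $5/D$. Using \eqref{eq:low} and $\norm\cdot_1\le\sqrt D\norm\cdot$, we get
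\[
\E\Psi(g)\le\frac5D+\frac{4\sqrt{2r}}{r-1}\le\frac\beta4 .
\]
By \eqref{eq:op}, $\Psi$ is $4L^{1-r}$-Lipschitz in $g$. So (G2) gives
\begin{equation}\label{eq:ld}
\Pr[\Psi(g)>\beta/2]\le\exp\big(-\beta^2L^{2r-2}/512\big).
\end{equation}

\paragraph{Selection.}
Let $J=\lceil\exp(L^r)\rceil$ and draw independent coefficient vectors $g_1,\dots,g_{2J}$. For $i\ne j$ the vector $(g_i-g_j)/\sqrt2$ is again standard Gaussian. The ratio $L^{2r-2}/L^r\ge2^{r-2}$ is as large as we need. So by \eqref{eq:ld} and a union bound, with probability at least $3/4$ all pairs satisfy $\Psi((g_i-g_j)/\sqrt2)\le\beta/2$. Since $\sqrt2/4>1/3$, this implies
\begin{equation}\label{eq:pairs}
\Pr\nolimits_Z\big[\norm{(\nabla F_{g_i}-\nabla F_{g_j})(Z/L)}_1<\sqrt D/3\big]\le\beta/2 .
\end{equation}

Call $g$ \emph{good} if $\Pr_Z[Z/L\notin\Omega_g]\le\beta/4$. By \eqref{eq:regular}, Fubini's theorem and Markov's inequality, a draw fails to be good with probability at most $28e^{-D/6}/\beta\le1/8$. So with probability at least $3/4$, at least $J$ of the draws are good.

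Fix an outcome with both properties. Keep $J$ good vectors, and let $R_1,\dots,R_J$ be their extensions. Then \eqref{eq:agree} and \eqref{eq:pairs} give \eqref{eq:sep}, and $\log J\ge L^r\ge L^{D/(4L^2)}$. \qed

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}

The assumptions give $\kappa m\le s$, $\kappa\le1$ and $s\ge a/\sqrt d$.

\paragraph{Centering.}
By \eqref{eq:mean}, $Cd$ of the points give an estimate $\hat\nu$ with $\norm{\hat\nu-\nu}\le2am$, except with probability $\alpha/16$. Condition on such a $\hat\nu$ and translate it to the origin. Then $p=\varphi e^{f^*}$, where $f^*$ belongs to the known class
\[
\mathcal F=\{f:\ \varphi e^f\in\mathcal P(0,3am,\kappa)\}.
\]
Conversely, $\varphi e^f\in\mathcal P(\nu,5am,\kappa)$ for every $f\in\mathcal F$.

\paragraph{A finite net.}
Let $K=\lfloor\kappa^2d/s^2\rfloor=\lfloor k/a^2\rfloor$. For $f\in\mathcal F$, each of the $d$ coordinates of $\nabla f$ is $\kappa$-Lipschitz. So (G4) gives
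\[
\norm{\nabla f-\Pi_K\nabla f}_{L^2(\varphi)}\le s .
\]
The fields $\Pi_K\nabla f$ lie in a ball of radius $3am$ in a Euclidean space of dimension $d\binom{d+K}K$. Choose a maximal set $\mathcal N\subseteq\mathcal F$ whose projected gradients are $s$-separated. Since $am/s\le\sqrt d$, comparing volumes gives
\[
\log|\mathcal N|\le d\binom{d+K}K\log(1+6\sqrt d).
\]
By maximality, some $f_0\in\mathcal N$ has $\norm{\nabla f_0-\nabla f^*}_{L^2(\varphi)}\le3s$. The function $\norm{\nabla f_0-\nabla f^*}$ is $2\kappa$-Lipschitz, and $W_2(p,\varphi)\le3am$. Therefore
\begin{equation}\label{eq:net}
\norm{\nabla f_0-\nabla f^*}_{L^2(p)}\le3s+6a\kappa m\le4s .
\end{equation}

\paragraph{Choosing from the net.}
We use the score matching loss of \citet{Hyvarinen},
\[
\Lambda_f(x)=\norm{\nabla f(x)}^2+2\Delta f(x)-2x\cdot\nabla f(x).
\]
Because $\nabla f$ is Lipschitz, $\Delta f$ exists almost everywhere and $|\Delta f|\le d\kappa$. Integration by parts against $p$, whose score is $-x+\nabla f^*(x)$, gives
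\begin{equation}\label{eq:hyv}
\E_p\Lambda_f=\norm{\nabla f-\nabla f^*}^2_{L^2(p)}-\norm{\nabla f^*}^2_{L^2(p)} .
\end{equation}

By the Cauchy--Schwarz inequality and \eqref{eq:norm}, $\E_pe^{\norm X^2/8}\le e^{9a^2m^2}2^{d/4}\le e^d$. So $\norm X$ has sub-Gaussian norm $O(\sqrt d)$. Since $|\Lambda_f(x)|\le9a^2m^2+2d+6am\norm x$, the loss $\Lambda_f(X)$ has sub-Gaussian norm $O(d)$.

Take $n_2=Cd^2s^{-4}\log(2|\mathcal N|)$ fresh points. By Hoeffding's inequality for sub-Gaussian variables and a union bound, the empirical means of $\Lambda_f$ are within $s^2$ of their expectations for all $f\in\mathcal N$, except with probability $\alpha/16$. Let $\hat f$ minimize the empirical mean over $\mathcal N$. By \eqref{eq:net} and \eqref{eq:hyv},
\[
\norm{\nabla\hat f-\nabla f^*}^2_{L^2(p)}\le18s^2 .
\]
Thus $\hat p=\varphi e^{\hat f}$ has the required properties.

Finally, $n_2\le Cd^6\binom{d+K}K$. We have $K\le k/a^2\le d$, and $t\mapsto(2ed/t)^t$ is increasing on $[0,d]$, with value $1$ at $t=0$. Hence
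\[
\binom{d+K}K\le(2ea^2d/k)^{k/a^2}\le(d/k)^{k/a^2},
\]
which gives the stated sample size. \qed

\subsection{$\ell_p$ Perturbations and Posterior-Preserving Perturbations}\label{app:lp}

The lower bound does not need the full strength of the attacker in Definition~\ref{def:strong}.

\begin{thm}\label{thm:variants}
Assume \eqref{eq:A} and \eqref{eq:B}.
\begin{itemize}
\item[(A)] Let $2\le p\le\infty$ and $m^2\le\alpha\varepsilon/2000$. Theorems~\ref{thm:lower} and~\ref{thm:upper} remain true when the constraint $\norm v\le\varepsilon$ is replaced by $\norm v_p\le\varepsilon d^{1/p-1/2}$.
\item[(B)] Theorem~\ref{thm:lower} remains true when the constraint along the signal direction is replaced by $\ell(x+v)=\ell(x)$.
\end{itemize}
\end{thm}

By (A), at constant SNR the sample size $d^{\Theta(1/\eta^2)}$ also holds against an attacker who changes each coordinate by at most $\eta$. In (B) the attack leaves the true class probabilities exactly unchanged, so it never changes a decision of the Bayes classifier.

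\begin{proof}
\textbf{(A)} The $\ell_p$ ball in question lies inside the $\ell_2$ ball of radius $\varepsilon$, so the upper bound carries over. It contains the $\ell_\infty$ ball of radius $\varepsilon/\sqrt d$, so it is enough to prove Lemma~\ref{lem:conflict} for that ball.

In the proof of the lemma, use a coupling that attains the total variation distance. As $h_i$ is $22\tau$-Lipschitz, \eqref{eq:close} gives $\Pr[e\ne0]\le11\tau\le\alpha/2$. So with probability at least $1-\alpha$, \eqref{eq:event} holds with $e=0$. The second blocks of $v$ and $v'$ then both equal $u$, whose entries are at most $\varepsilon/(4\sqrt D)\le\varepsilon/\sqrt d$ in absolute value. The first blocks are multiples of $\mu$ of length at most $\varepsilon/8+2m\le\varepsilon/2$. They are spread evenly over at least $d/2$ coordinates, so their entries obey the same bound.

\textbf{(B)} Again only Lemma~\ref{lem:conflict} needs a new proof. Use the original coupling and suppose \eqref{eq:event} holds. Put $z=Z+e$ and $H=h_i-h_j$. Then
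\[
\norm{\nabla H(z)}_1\ge\sqrt D(\tau/3-2\kappa m)\ge\tau\sqrt D/4 .
\]
For $0\le\lambda\le\varepsilon/(2\sqrt D)$ define
\[
u=\lambda\sgn\nabla H(z),\qquad v=u-\frac{h_i(z+u)-h_i(z)}{2m^2}\,\mu,\qquad v'=v+2\mu+e .
\]
For every such $\lambda$ we have $X+v=X'+v'$ and $\ell_i(X+v)=\ell_i(X)$. Both $v$ and $v'$ have norm at most $3\varepsilon/4+3m\le\varepsilon$. Furthermore,
\[
\ell_j(X'+v')-\ell_j(X')=4m^2+\big[h_j(z)-h_j(Z)\big]-\big[H(z+u)-H(z)\big].
\]
The first bracket is at most $m^2$ in absolute value. The second is $0$ at $\lambda=0$, and at the largest $\lambda$ it is at least $\varepsilon\tau/8-\kappa\varepsilon^2/4\ge9m^2$. By the intermediate value theorem the right side vanishes for some $\lambda$. Both perturbations are then allowed, and the proof ends as before.
\end{proof}

\end{document}
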